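# Backward Orbits of Nonexpansive Mappings Need Not Exist in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite systems of variational inequalities and the associated backward compositions $T_1T_2\cdots T_k$ of nonexpansive self-mappings of a bounded closed convex set. We construct a separable reflexive space, smooth, strictly convex and with normal structure, in which the closed ranges of such compositions have empty intersection. The corresponding infinite system has no solution, although all its finite cyclic truncations are solvable. Thus neither Kirk's theorem nor the recent fixed point theorem for reflexive spaces extends to sequences of mappings. For an equivalent norm, we also prove that summability of the weights is necessary and sufficient for the $V$-mappings of all nonexpansive families on a suitable bounded closed convex set to converge.

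## 1. Introduction

Throughout, $C$ is a nonempty bounded closed convex subset of a real Banach space $X$, and a mapping is *nonexpansive* if it is $1$-Lipschitz. When $X$ is smooth, $J$ denotes its normalized duality mapping. The general system of variational inequalities treated in [13] asks for $x^*,y^*\in C$ such that
$$
\begin{cases}\langle \varpi Ay^*+x^*-y^*,J(x-x^*)\rangle\ge0,\\ \langle \varsigma Bx^*+y^*-x^*,J(x-y^*)\rangle\ge0,\end{cases}\qquad\forall x\in C. \tag{1}
$$
This is the case of period two of the infinite system
$$
\langle \varpi_iA_ix_{i+1}+x_i-x_{i+1},J(x-x_i)\rangle\ge0,\qquad \forall x\in C,\ i\ge1. \tag{2}
$$
Suppose that $T_i=I-\varpi_iA_i$ is a nonexpansive self-mapping of $C$. Testing with $x=T_ix_{i+1}$ shows that (2) is equivalent to
$$
x_i=T_ix_{i+1},\qquad i\ge1. \tag{3}
$$
A solution of (3) is called a *backward orbit*.

The algorithms of [13] handle infinite families through the $V$-mappings of Buong and Phuong [3]:
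$$
V_k=T^1T^2\cdots T^k,\qquad T^i=(1-\alpha_i)I+\alpha_iT_i. \tag{4}
$$
Both papers assume $\sum\alpha_i<\infty$. The limits $x_i=\lim_kT^i\cdots T^kx$ then exist and form a backward orbit of $\{T^i\}$. One may ask whether reflexivity can replace this summability.

In a reflexive space, (3) is solvable in several cases.

- For affine $T_i$, this follows from weak compactness.
- For uniformly convex $X$, it follows by asymptotic centers (Lemma 2.3).
- For a periodic sequence $\{T_i\}$, a fixed point of one period suffices. Kirk [10] supplies one under normal structure, and OpenAI [11] recently removed that hypothesis. See Barroso [2] for subsequent work.

Solvability of (3) for all sequences implies the fixed point property. Indeed, $(I+T)/2$ is uniformly asymptotically regular [8], so its backward orbits consist of fixed points of $T$. Alspach's example [1] therefore gives an unsolvable system in $L_1$. By [11], no reflexive example can arise in this way.

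We show that (3) can nevertheless be unsolvable in a reflexive space, even a smooth, strictly convex one with normal structure (Theorem 3.2). We then show that, for arbitrary families in reflexive spaces, the condition $\sum\alpha_i<\infty$ cannot be weakened (Theorem 3.3).

Both results come from Theorem 3.1, which factors a self-mapping of the simplex of $\ell_1$ through a convex subset of a reflexive space. The two factors are almost nonexpansive, and their composition almost preserves the mass of every tail. Kalton [9] embedded stable metric spaces, including $\ell_1$, uniformly into reflexive spaces. Here we need Lipschitz bounds at all scales, as well as a return mapping defined on the convex hull. Our estimates are approximate forms of the Crandall–Tartar principle [4] that mappings preserving order and mass are $\ell_1$-nonexpansive.

## 2. Preliminaries and Constructions

**Lemma 2.1.** ([5]) *Every weakly compact linear operator between Banach spaces factors through a reflexive Banach space.*

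**Lemma 2.2.** (Grothendieck; see [6, Chapter XIII]) *A subset of a Banach space is relatively weakly compact if, for every $\eta>0$, it lies within distance $\eta$ of a weakly compact set.*

The next lemma is a routine use of Edelstein's asymptotic centers [7] and is included only for comparison.

**Lemma 2.3.** *If $X$ is uniformly convex, then (3) is solvable for all nonexpansive $T_i:C\to C$.*

*Proof.* Fix $a\in C$ and put $g_i(y)=\limsup_k\|y-T_i\cdots T_ka\|^2$. Since $g_i\circ T_i\le g_{i+1}$, the numbers $\min_Cg_i$ increase to a limit $m$. The sets $K_i=\{y\in C:g_i(y)\le m\}$ are nonempty and satisfy $T_iK_{i+1}\subset K_i$. Uniform convexity, applied to midpoints, gives $\operatorname{diam}K_i\to0$. Hence, for $y_k\in K_k$, the limits $x_i=\lim_kT_i\cdots T_{k-1}y_k$ exist and solve (3). ∎

Write $\mathbb N=\{0,1,\dots\}$. For a countable set $\Gamma$ of labels, let $M(\Gamma)$ be the set of finitely supported nonnegative vectors of total mass at most $1$. We regard vectors as measures and put
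$$
|v|=\sup_{B\subset\Gamma}|v(B)|,\qquad\text{so that}\qquad \tfrac12\|v\|_1\le|v|\le\|v\|_1 .
$$
Matrices carry their $\ell_1$ operator norm. A *substochastic* matrix has nonnegative entries and column sums at most $1$, and it does not increase $|\cdot|$.

Call $\Phi:M(\Gamma)\to M(\Gamma')$ *$\varepsilon$-Markov* if for all $x,x'$ there are a substochastic $Q$ and a matrix $E$ with
$$
\Phi x-\Phi x'=(Q+E)(x-x'),\qquad \|E\|\le e^\varepsilon-1 .
$$
In that case
$$
|(Q+E)v|\le e^{2\varepsilon}|v|\quad\text{for all }v. \tag{5}
$$
The parameters $\varepsilon$ add under composition. They are unchanged by relabelling, or by extending $\Phi$ as the identity on additional labels.

We obtain $Q$ and $E$ by integrating Jacobians along the segment from $x'$ to $x$. Only the finitely many coordinates in $\operatorname{supp}(x+x')$ matter, and the other columns may be set to zero. At a maximum we differentiate the first maximizing term, and at a corner we take a one-sided derivative. The chain rule then holds almost everywhere on the segment.

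An *interval system* is a countable set $\Gamma$ with a nonempty finite interval $I_\gamma\subset\mathbb N$ for each label $\gamma$. Put
$$
r_\gamma=\max I_\gamma,\qquad \ell_\gamma(x)=x\{\beta:r_\beta\in I_\gamma\}.
$$
A set *pierces* a family of intervals if it meets each of them. A finite family with at most $N$ pairwise disjoint members is pierced by $N$ points: repeatedly choose the least right endpoint of an unpierced member. We also use the following observation.

> $(*)$ Among finitely many intervals with a common point, one with largest right endpoint contains the right endpoints of all the others.

Finally, let $\varphi_{\rho,R}(c)=\min\{1,R^{-1}\log^+(c/\rho)\}$.

**Lemma 2.4.** *For $\varepsilon,a>0$ there is an integer $N\geq1$ such that every interval system admits an $\varepsilon$-Markov mapping $x\mapsto(x^+,x^-)\in M(\Gamma\times\{+,-\})$ with the following properties.*

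1. *$x^++x^-\le x$, and the mass lost is at most $\varepsilon$.*
2. *The intervals in the support of $x^+$ are pierced by $N$ points.*
3. *$x^-\{\gamma:s\in I_\gamma\}\le a$ for every $s\in\mathbb N$.*

*Proof.* Set $R=32/\varepsilon^2$, $b=ae^{-R}$ and $\varphi=\varphi_{b,R}$. Starting from $y(0)=x$, solve
$$
\dot y_\beta=-y_\beta\,k(r_\beta),\qquad k(s)=\sum_{\gamma:\,s\in I_\gamma}\frac{y_\gamma}{b+\ell_\gamma(y)},
$$
and let $\bar x=y(\varepsilon/2)$. The coordinates decrease and remain nonnegative. Mass is lost at the rate $\sum_\gamma y_\gamma\ell_\gamma/(b+\ell_\gamma)\le1$. Moreover,
$$
\frac{\partial\dot y_\beta}{\partial y_\alpha}
=-k(r_\alpha)\mathbf 1_{\alpha=\beta}
+y_\beta\sum_{\gamma:\,r_\alpha,r_\beta\in I_\gamma}\frac{y_\gamma}{(b+\ell_\gamma)^2}
-\frac{y_\beta\mathbf 1_{r_\beta\in I_\alpha}}{b+\ell_\alpha}.
$$
The second term is nonnegative, and its sum over $\beta$ is at most $k(r_\alpha)$. So the first two terms generate a substochastic evolution. The third is a matrix of norm at most $1$. By variation of constants, $x\mapsto\bar x$ is $(\varepsilon/2)$-Markov.

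Fix $s$. For labels with $s\in I_\gamma$, put $d_\gamma=y_\gamma/(b+\ell_\gamma(x))$, and let $d$ be their sum. If $s\in I_\beta\cap I_\gamma$ and $r_\beta\le r_\gamma$, then $r_\beta\in I_\gamma$. Since $\ell_\gamma(y)\le\ell_\gamma(x)$, we get
$$
\dot d\le-\sum_{r_\beta\le r_\gamma}d_\beta d_\gamma\le-\tfrac12d^2 .
$$
Therefore, whatever the initial value of $d$,
$$
\sum_{\gamma:\,s\in I_\gamma}\frac{\bar x_\gamma}{b+\ell_\gamma(x)}\le\frac4\varepsilon. \tag{6}
$$

Define $x^+_\gamma=\bar x_\gamma\varphi(\ell_\gamma(x))$ and $x^-=\bar x-x^+$. We have $\varphi'(c)\le2/(R(b+c))$. By (6) with $s=r_\alpha$, differentiating the factors $\varphi(\ell_\gamma(x))$ contributes at most $16/(R\varepsilon)=\varepsilon/2$ to the norm of column $\alpha$. Hence the mapping is $\varepsilon$-Markov, and (1) holds.

On the support of $x^+$ we have $\ell_\gamma(x)>b$, so at most $1/b$ of these intervals are pairwise disjoint. This gives (2). On the support of $x^-$ we have $\ell_\gamma(x)<a$, and $(*)$ gives (3). ∎

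**Lemma 2.5.** *For $\varepsilon,a>0$ there are integers $N',N_0,N_1,\dots$ with the following property. Given a countable set $\Gamma$ and values $v_\gamma\in\mathbb N$, there is an $\varepsilon$-Markov mapping*
$$
M(\Gamma)\to M(\{(\gamma,t,u):0\le t\le u\le v_\gamma\}),\qquad x\mapsto y,
$$
*such that:*

1. *the $\Gamma$-marginal of $y$ is at most $x$, and the mass lost is at most $\varepsilon$;*
2. *$y\{u<s\le v_\gamma\}\le a$ for every $s$;*
3. *some set $\Theta'$ of at most $N'$ points satisfies $y\{[t,u]\cap\Theta'=\emptyset\}\le a$;*
4. *for each $j$, the intervals $[u,v_\gamma]$ of the labels in $\operatorname{supp}y$ with $t=j$ are pierced by $N_j$ points.*

*Proof.* Let $n_j$ be the constant of Lemma 2.4 for the parameters $(2^{-j-1}\varepsilon,a_j)$, where $a_0=a/2$ and $a_j=2^{-j-1}a/n_0$ for $j\ge1$.

Start with $t=u=v_\gamma$, and perform the following stages in decreasing order of $j$, ending with $j=0$. At stage $j$, apply Lemma 2.4 to the labels with $t>j$, using the intervals $[t,v_\gamma]$. Keep the labels of the part $x^+$. Relabel the part $x^-$ by
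$$
(\gamma,t,u)\mapsto(\gamma,j,t).
$$
Only finitely many stages act on a given $x$. The resulting mapping is $\varepsilon$-Markov and satisfies (1).

Final mass with $t=j$ and $u<v_\gamma$ belonged to $x^-$ at stage $j$, with interval $[u,v_\gamma]$. Thus
$$
y\{t=j,\ u<s\le v_\gamma\}\le a_j, \tag{7}
$$
which proves (2).

Let $\Theta^j$ pierce the intervals of $x^+$ at stage $j$, and put $\Theta'=\Theta^0\cup\{0\}$. If a final interval $[t,u]$ misses $\Theta'$, then $t\ge1$ and $u<s\le v_\gamma$ for some $s\in\Theta^0$. By (7), these labels have mass at most $n_0\sum_{j\ge1}a_j\le a$. This proves (3).

Consider a final label with $t=j$. Either $u\in\{j,j+1\}$, or its interval $[u,v_\gamma]$ occurred in $x^+$ at stage $j+1$. So (4) holds with $N_j=n_{j+1}+2$. ∎

The last lemma provides a filter that removes little mass from the intervals through any given point. Its total sensitivity to any family of disjoint intervals is bounded.

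**Lemma 2.6.** *For $\varepsilon,a>0$ there is $K<\infty$ such that every interval system admits a mapping $G:M(\Gamma)\to M(\Gamma)$ with $Gx\le x$ and the following properties.*

1. *$(x-Gx)\{\gamma:s\in I_\gamma\}\le a$ for every $s$.*
2. *For all $x,x'$, one has $Gx-Gx'=P(x-x')$ with $P=Q+E$, where $Q$ is substochastic and $\|E\|\le\varepsilon$. Each $Qe_\alpha$ is supported on labels $\gamma$ with $\min I_\gamma\le r_\alpha$.*
3. *For this $P$ there is a measure $\pi$ on $\mathbb N$, of mass at most $K$, such that $\|Pe_\alpha\|_1\le\pi(I_\alpha)$ for all $\alpha$.*

*Proof.* For $y\ge0$ define
$$
H_\gamma(y)=\max_{\theta\in I_\gamma}\ y\{\beta:\theta\in I_\beta,\ r_\beta\le r_\gamma\}.
$$
Say that $\beta$ is *counted* if it belongs to the set for the first maximizing $\theta$. Then $r_\beta\in I_\gamma$, so $H_\gamma(y)\le\ell_\gamma(y)$. Taking an interval with largest right endpoint gives
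$$
y\{\gamma:s\in I_\gamma,\ H_\gamma(y)\le c\}\le c. \tag{8}
$$

Let $R$ be a large integer. Choose $a=\sigma_1>\dots>\sigma_R>0$ so that, with $\rho_k=\sigma_ke^{-2R}$, the intervals $[\rho_k/2,\sqrt R\,\sigma_k]$ are disjoint. Put $\lambda=\rho_R/2$ and
$$
z_\gamma=x_\gamma\min\{1,H_\gamma(x)/\lambda\},\qquad L_\gamma=\ell_\gamma(z).
$$
By (8), the columns of $\partial z/\partial x$ have norm at most $2$. Also, $x-z$ has mass at most $\lambda$ on the intervals through any one point. Together with $(*)$, this yields
$$
H_\gamma(x)\le L_\gamma+\lambda,\qquad x\{\gamma:s\in I_\gamma,\ L_\gamma\le c\}\le c+\lambda. \tag{9}
$$

For one pair $(\sigma,\rho)=(\sigma_k,\rho_k)$, write $\varphi=\varphi_{\rho,R}$ and set
$$
w_\gamma=e^{-L_\gamma/\sigma},\qquad m_\gamma=H_\gamma(wx),\qquad g_\gamma=1-w_\gamma\bigl(1-\varphi(m_\gamma)\bigr).
$$
Let $Gx$ be the average of the vectors $(x_\gamma g_\gamma)_\gamma$ over the $R$ pairs. Applying (8) to $wx$ gives
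$$
\sum_{\gamma:\,s\in I_\gamma}x_\gamma w_\gamma(1-\varphi(m_\gamma))\le\sigma e^{-R}, \tag{10}
$$
which proves (1). On $[0,\rho e^R]$, the derivative $\varphi'$ is bounded by the nonincreasing function $1/(R\max\{c,\rho\})$, whose integral is $1+1/R$. Integrating (8) over its level sets gives
$$
\sum_{\gamma:\,s\in I_\gamma}x_\gamma w_\gamma\varphi'(m_\gamma)\le1+1/R. \tag{11}
$$

*The derivative with $z$ frozen.* Its column $\alpha$ is
$$
g_\alpha e_\alpha+w_\alpha\sum_{\gamma:\ \alpha\text{ counted in }m_\gamma}x_\gamma w_\gamma\varphi'(m_\gamma)e_\gamma. \tag{12}
$$
This vector is nonnegative and has the support required in (2). By (11), its mass is at most $1+1/R+w_\alpha\varphi(m_\alpha)$.

The last term vanishes when $L_\alpha<\rho/2$, by (9), and it is at most $e^{-\sqrt R}$ when $L_\alpha>\sqrt R\sigma$. The remaining case occurs for at most one pair. So the averaged column has mass at most $1+2/R+e^{-\sqrt R}$.

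*The derivative with respect to $z$.* Consider a coordinate of $z$ with right endpoint $s$. The derivative of $w_\beta$ is $-w_\beta\mathbf 1_{s\in I_\beta}/\sigma$. By (10), its contribution through the explicit factor $w_\gamma$ in $g_\gamma$ has norm at most $e^{-R}$. Its contribution through the $m_\gamma$ has norm at most
$$
\frac1\sigma\sum_\gamma x_\gamma w_\gamma\varphi'(m_\gamma)\sum_{\substack{\beta\text{ counted in }m_\gamma\\ s\in I_\beta}}x_\beta w_\beta. \tag{13}
$$
We split the inner sum according to the size of $L_\beta$.

By (9), $\sum_{\beta:\,s\in I_\beta}x_\beta e^{-L_\beta/(2\sigma)}\le2\sigma+\lambda\le3\sigma$. Hence, using (11) at $r_\beta$, the terms with $L_\beta>\sqrt R\sigma$ contribute at most $6e^{-\sqrt R/2}$.

Among the remaining $\beta$, if there are any, let $s'$ be the largest right endpoint. The inner sum is at most $m_\gamma$, and $m_\gamma\varphi'(m_\gamma)\le1/R$. A contributing $\gamma$ has $\rho\le m_\gamma\le\sigma e^{-R}$, and therefore $x_\gamma=z_\gamma$. It also satisfies either $r_\gamma\in[s,s']$ or $s'\in I_\gamma$. The labels of the first kind have $z$-mass at most $\sqrt R\sigma$. Those of the second kind have $wx$-mass at most $\sigma$, by (8). So these terms contribute at most $(\sqrt R+1)/R$ to (13).

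All the errors tend to zero as $R\to\infty$. Normalize the averaged columns (12) when their mass exceeds $1$, and put everything else into $E$. This proves (2) for large $R$.

For (3), let $\theta_{\gamma,0},\dots,\theta_{\gamma,R}$ be the maximizing points for $H_\gamma(x)$ and for the $R$ quantities $m_\gamma$. Put
$$
\pi_0=\sum_\gamma x_\gamma\Bigl(e_{r_\gamma}+\sum_{k=0}^Re_{\theta_{\gamma,k}}\Bigr),
$$
a measure of mass at most $R+2$. Then $g_\alpha\le(\sigma^{-1}+\rho^{-1})\pi_0(I_\alpha)$. The sum in (12) has norm at most $\pi_0(I_\alpha)/\rho$, and $\|\partial z/\partial x_\alpha\|_1\le\pi_0(I_\alpha)/\lambda$. Thus a fixed multiple of $\pi_0$ works for the Jacobian. Integrating along the segment gives (3). ∎

## 3. Main results

Let $\Delta=\{h\in\ell_1(\mathbb N):h\ge0,\ \|h\|_1\le1\}$, with the metric given by $|\cdot|$.

**Theorem 3.1.** *For every $\varepsilon>0$ there are a separable reflexive space $Y$, a closed convex set $D$ with $0\in D\subset\{y\in Y:\|y\|\le e^\varepsilon\}$, an $e^\varepsilon$-Lipschitz mapping $U:\Delta\to D$ and a nonexpansive mapping $W:D\to\Delta$ such that*
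$$
(WUh)[n,\infty)\ge h[n,\infty)-\varepsilon,\qquad\forall h\in\Delta,\ n\in\mathbb N. \tag{14}
$$
*Moreover, $Y$ can be taken smooth, with an injective bounded operator $S:Y\to\ell_2$ satisfying*
$$
\|y+y'\|^2+\|S(y-y')\|^2\le2\|y\|^2+2\|y'\|^2. \tag{15}
$$

*Proof.* Put $\delta=\varepsilon/5$. We encode $h$ as a measure on finite trees, and decode by averaging over the leaves and filtering.

**Step 1. Trees and symbols.** By a *tree* we mean a finite binary tree of words $\omega$ in the letters $0,1$, labelled as follows. Each node has a value $v_\omega\in\mathbb N$. It is a leaf exactly when $v_\omega\le\operatorname{len}\omega$. Every other node carries integers $0\le t_\omega\le u_\omega\le v_\omega$, and its children have the values
$$
v_{\omega0}=v_\omega,\qquad v_{\omega1}=u_\omega .
$$
Let $\mathcal T$ be the countable set of trees. In a tree, define
$$
p_\emptyset=0,\qquad p_{\omega1}=p_\omega,\qquad p_{\omega0}=\max\{p_\omega,u_\omega\}.
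$$
Give the edge from $\omega$ to $\omega0$ the *tag* $\max\{p_\omega,t_\omega\}$. The *address* of a node is its word together with the tags of the $0$-edges leading to it. The possible addresses form a countable rooted tree, in which $\kappa$ has the children $\kappa1$ and $\kappa0\tau$, $\tau\in\mathbb N$. Fix $\delta_\kappa>0$ with $\sum_\kappa\delta_\kappa=\delta$.

A leaf with $p_\omega\le v_\omega$ determines a *symbol*, consisting of its address, $p_\omega$ and $v_\omega$. If its word has $k$ zeros, list its tags as $\tau_1,\dots,\tau_k$ and put $\tau_{k+1}=p_\omega$. Then
$$
\tau_1\le\dots\le\tau_{k+1}\le v_\omega\le\operatorname{len}\omega. \tag{16}
$$
In particular, each word belongs to only finitely many symbols.

Let $\Sigma$ be the set of symbols. Define a substochastic operator $\Lambda:\ell_1(\mathcal T)\to\ell_1(\Sigma)$ by letting a tree give weight $2^{-\operatorname{len}\omega}$ to the symbol of each leaf $\omega$. Leaves with $p_\omega>v_\omega$ are discarded.

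**Step 2. The encoding.** Define integers $n_\kappa$ recursively, starting with $1$ at the root. Given $n_\kappa$, let $N'_\kappa,N_{\kappa,j}$ be the constants of Lemma 2.5 for the parameters $(\delta_\kappa,\delta_\kappa/(n_\kappa+2))$. Set
$$
n_{\kappa1}=n_\kappa,\qquad n_{\kappa0\tau}=\sum_{j\le\tau}N_{\kappa,j}.
$$

Regard $h\in M(\mathbb N)$ as a measure on root values. Process the addresses in a fixed enumeration in which parents precede children. At $\kappa$, apply Lemma 2.5, with the parameters above, to those partially built trees that have an internal node $\omega$ with address $\kappa$. Use $v_\omega$ as the value, and take the resulting $t,u$ as $t_\omega,u_\omega$.

Only finitely many addresses act on a given $h$, since depths and tags are bounded by the root value. We obtain a $\delta$-Markov mapping $\Phi:M(\mathbb N)\to M(\mathcal T)$. The root marginal of $\Phi h$ is at most $h$, and the mass lost is at most $\delta$. Later operations only add labels and remove mass, so conclusions (2)–(4) of Lemma 2.5 remain true for $\Phi h$ at every address.

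**Step 3. The decoding.** Suppose the word of $\kappa$ has $i-1$ zeros. Let $\Sigma_\kappa$ consist of the symbols whose address equals or extends some $\kappa0\tau$. Make it an interval system by using $[\tau_i,\tau_{i+1}]$, and apply Lemma 2.6 with the parameters
$$
\bigl(\delta_\kappa,\ \delta_\kappa/(n_\kappa+N'_\kappa)\bigr).
$$
Let $K_\kappa$ be the resulting constant.

For fixed $i$ the sets $\Sigma_\kappa$ are disjoint. Let $G_i$ act by these filters on them, and by the identity elsewhere. Put $G=G_1G_2\cdots$. This makes sense because only finitely many factors act on a given vector. Define $\Psi:M(\mathcal T)\to M(\mathbb N)$ by applying $G\Lambda$ and then replacing each symbol by its value.

**Step 4. The tail estimate.** We claim that
$$
(\Psi\Phi h)[n,\infty)\ge h[n,\infty)-3\delta. \tag{17}
$$
Fix $h$ and $n$. Let $\Theta'_\kappa$ and $\Theta_{\kappa,j}$ be the sets given by Lemma 2.5(3),(4). Starting from $\{0\}$ at the root, define
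$$
\Theta_{\kappa1}=\Theta_\kappa,\qquad\Theta_{\kappa0\tau}=\bigcup_{j\le\tau}\Theta_{\kappa,j}.
$$
Then $\Theta_\kappa$ has at most $n_\kappa$ points.

Call a tree in $\operatorname{supp}\Phi h$ *good* if every internal node $\omega$, with address $\kappa$, satisfies two conditions:

- $[t_\omega,u_\omega]$ meets $\Theta'_\kappa$;
- $(u_\omega,v_\omega]$ misses $\Theta_\kappa\cup\{n\}$.

By Lemma 2.5(2),(3), the trees that fail at $\kappa$ have mass at most $\delta_\kappa$. Hence the good trees with root value at least $n$ have mass at least $h[n,\infty)-2\delta$. All values in these trees are at least $n$.

In a good tree, $[p_\omega,v_\omega]$ meets $\Theta_\kappa$ at every node. This is clear at the root. If it holds at an internal node, then $[p_\omega,u_\omega]$ meets $\Theta_\kappa$ by goodness, which is the assertion for $\omega1$. It also follows that $p_{\omega0}=u_\omega$. Since the tag of the $0$-edge is at least $t_\omega$, Lemma 2.5(4) gives the assertion for $\omega0$.

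Consequently $\Lambda$ discards no leaf of a good tree. Also, $[\max\{p_\omega,t_\omega\},u_\omega]$ meets $\Theta_\kappa\cup\Theta'_\kappa$. For each leaf at or below $\omega0$, this interval is contained in the interval used by the filter at $\kappa$. By Lemma 2.6(1), that filter removes mass at most $\delta_\kappa$ from the symbols of good trees. Summing over $\kappa$ proves (17).

**Step 5. Weak compactness.** Applying Lemma 2.6 to pairs of inputs gives identities
$$
Gx-Gx'=P(x-x'),\qquad P=P_1P_2\cdots P_m,
$$
where $P_i=Q_i+E_i$ is block diagonal with respect to the sets $\Sigma_\kappa$ used by $G_i$. Let $\mathcal P$ be the family of all these products. On finitely supported vectors define the seminorm
$$
q(\xi)=\sup_{P\in\mathcal P}|P\xi| .
$$
By (5) and the definition of $\Psi$,
$$
q(\xi)\le e^{2\delta}|\xi|,\qquad|\Psi x-\Psi x'|\le q(\Lambda(x-x')). \tag{18}
$$
Let $Z$ be the completion for $q$, modulo its kernel. We show that $\Lambda:\ell_1(\mathcal T)\to Z$ is weakly compact.

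Take any sequence of trees $c_l$. After passing to a diagonal subsequence, each word is eventually internal, eventually a leaf, or eventually absent. We may also assume that each of its labels is eventually constant or tends to infinity.

Follow a path chosen by fair coin tosses. Almost surely, one of the following occurs.

- **(a)** The path reaches an eventual leaf.
- **(b)** It follows a $0$-edge whose tag tends to infinity, from a node whose address is eventually constant.

To see this, consider an eventually internal node with $u_\omega$ eventually constant. With probability $1/2$ the path moves to $\omega1$. The value is then bounded, which forces (a). So almost every path avoiding (a) visits only finitely many such nodes. Almost surely it also has infinitely many zeros. It therefore takes a $0$-edge at a node where $u_\omega\to\infty$, and the tag of its next $0$-edge tends to infinity. The first edge whose tag tends to infinity satisfies (b).

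Given $\eta>0$, finitely many disjoint cylinders, each witnessing (a) or (b), thus have total probability at least $1-\eta$. For large $l$, the vector $\Lambda e_{c_l}$ is the sum of its parts on these cylinders and a remainder of mass at most $\eta$. By (16), the parts of type (a) lie in a fixed finite-dimensional space.

We claim that each part $\xi_l$ of type (b) is weakly null in $Z$. Let $\kappa$ be the constant address, with $i-1$ zeros. Let $\tau^{(l)}\to\infty$ be the tag, and let $v^{(l)}$ be the root value of $c_l$. Every subsequence has a further subsequence on which the intervals
$$
B_l=[\tau^{(l)},v^{(l)}]
$$
are disjoint. We work on such a subsequence.

The matrices $P_j$ and $Q_j$ with $j>i$ preserve the span of the symbols whose address equals or extends $\kappa0\tau^{(l)}$. Let $d_l$ be the sum of $\delta_{\kappa'}$ over all addresses $\kappa'$ that equal or extend $\kappa0\tau^{(l)}$. Then $\sum_ld_l\le\delta$, and
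$$
\|P_{i+1}\cdots P_m\xi_l-Q_{i+1}\cdots Q_m\xi_l\|_1\le e^\delta d_l .
$$
Here we append identity factors if $m\le i$.

Initially all the numbers $\tau_j$ occurring in $\xi_l$ are at most $v^{(l)}$. By the support condition in Lemma 2.6(2), $Q_j$ sends a symbol with $\tau_{j+1}\le v^{(l)}$ only to symbols with $\tau_j\le v^{(l)}$. Symbols with fewer than $j$ zeros are unchanged. By downward induction, $Q_{i+1}\cdots Q_m\xi_l$ is supported on symbols in $\Sigma_\kappa$ with $[\tau_i,\tau_{i+1}]\subset B_l$.

We may take the columns of $P$ outside $\operatorname{supp}(x+x')$ to be zero. If $m<i$, then no symbol of $\Sigma_\kappa$ lies in that support, so $P\xi_l=0$. Otherwise, let $\pi$ be the measure that Lemma 2.6(3) assigns to the block $\kappa$ of $P_i$. We obtain
$$
\sum_l\|P\xi_l\|_1\le e^\delta\sum_l\bigl(\pi(B_l)+e^{2\delta}d_l\bigr)\le e^\delta K_\kappa+\delta e^{3\delta}.
$$
This bound is independent of $P$. Thus all finite sums $\sum\pm\xi_l$ are uniformly bounded in $Z$, and the claim follows.

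Lemma 2.2 now shows that the diagonal subsequence of $\Lambda e_{c_l}$ is relatively weakly compact. By the Eberlein–Šmulian theorem, so is $\{\Lambda e_c:c\in\mathcal T\}$. Its closed absolutely convex hull is weakly compact by Krein's theorem. Hence $\Lambda$ is weakly compact.

**Step 6. The reflexive space.** By Lemma 2.1, $\Lambda=BA$, where $A:\ell_1(\mathcal T)\to Y$ and $B:Y\to Z$ are bounded and $Y$ is reflexive. Restricting to the closure of the range of $A$, we may take $Y$ separable.

Give $Y$ the equivalent norm $\|By\|+\eta\|y\|$, with $\eta$ small. We then make two arbitrarily small changes, following Zizler [12]. First add $\|S'f\|^2$ to the square of the dual norm, where $S':Y^*\to\ell_2$ is a small injective operator. The dual becomes strictly convex, so $Y$ becomes smooth. Next add $\|Sy\|^2$ to the square of the norm, where $S:Y\to\ell_2$ is small and injective. This preserves smoothness and gives (15).

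After a slight rescaling, (18) allows us to assume
$$
\|By\|\le\|y\|,\qquad\|Av\|\le e^{3\delta}|v| .
$$
Put $D=\overline{A(M(\mathcal T))}$, $U=A\Phi$ and $W(Ax)=\Psi x$. By (18), $W$ is well defined and nonexpansive. The mapping $U$ is $e^{5\delta}$-Lipschitz. Both extend by continuity, and (17) gives (14). ∎

**Theorem 3.2.** *There are a separable reflexive Banach space $X$, smooth, strictly convex and with normal structure, a nonempty bounded closed convex set $C\subset X$, and nonexpansive mappings $T_i:C\to C$ such that*
$$
\lim_{k\to\infty}\operatorname{dist}\bigl(x,\,T_1T_2\cdots T_k(C)\bigr)\ge\tfrac12,\qquad\forall x\in C. \tag{19}
$$
*In particular, $\bigcap_k\overline{T_1\cdots T_k(C)}=\emptyset$ and (3) has no solution.*

*For $\varpi_i=1$ and the $2$-Lipschitz accretive operators $A_i=I-T_i$, system (2) has no solution. For every $k$, however, its first $k$ inequalities have a solution with $x_{k+1}=x_1$.*

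*Proof.* For $k\ge1$, take $Y_k,D_k,U_k,W_k$ from Theorem 3.1 with $\varepsilon_k=2^{-k-1}$. Define $R_k:\Delta\to\Delta$ by
$$
R_kh=h\mathbf 1_{(k,\infty)}+\bigl(1-h(k,\infty)\bigr)e_k .
$$
This mapping is nonexpansive for $|\cdot|$. It does not decrease any tail mass, and $(R_kh)[k,\infty)=1$.

Multiply the norm of $Y_k$ by $\exp(\sum_{j<k}\varepsilon_j)$. Then each $D_k$ lies in the ball of radius $2$, and
$$
F_k=U_kR_kW_{k+1}:D_{k+1}\to D_k
$$
is nonexpansive. Repeated use of (14) gives
$$
(W_1F_1\cdots F_ky)[k,\infty)\ge1-\sum_{j\le k}\varepsilon_j\ge\tfrac12,\qquad y\in D_{k+1}.
$$
For fixed $z\in D_1$, on the other hand, $(W_1z)[k,\infty)\to0$. Since $W_1$ is nonexpansive,
$$
\lim_k\operatorname{dist}\bigl(z,F_1\cdots F_k(D_{k+1})\bigr)\ge\tfrac12. \tag{20}
$$
The limit exists because the sets decrease.

Let $X=(\bigoplus_kY_k)_{\ell_2}$, with coordinate embeddings $\iota_k$, and put
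$$
C=\{y\in X:\|y\|\le2,\ y_k\in D_k\text{ for all }k\},\qquad T_ky=\iota_kF_ky_{k+1}.
$$
These are nonexpansive self-mappings of $C$, and (20) gives (19).

The space $X$ is separable, reflexive and smooth. Summing (15) gives a positive definite quadratic form $\mathfrak q$ on $X$ with
$$
\|y+y'\|^2+\mathfrak q(y-y')\le2\|y\|^2+2\|y'\|^2 .
$$
Hence $X$ is strictly convex. If $y\ne y'$ and $z$ lie in a convex set of diameter $d$, the same inequality gives
$$
\|\tfrac12(y+y')-z\|^2\le d^2-\tfrac14\mathfrak q(y-y').
$$
Thus the midpoint is not diametral, and $X$ has normal structure.

Kirk's theorem [10] states that, in a reflexive space with normal structure, every nonexpansive self-mapping of $C$ has a fixed point. Applied to $T_1\cdots T_k$, it solves the cyclic system. The infinite system (2) is equivalent to (3), which is excluded by (19). ∎

**Theorem 3.3.** *The space of Theorem 3.2 has an equivalent norm and a nonempty bounded closed convex subset $C$ with the following property. For $\{\alpha_i\}\subset[0,1]$, and with the notation (4), these statements are equivalent.*

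1. *$\sum_i\alpha_i<\infty$.*
2. *For all nonexpansive $T_i:C\to C$ and all $x\in C$, the sequence $\{V_kx\}$ converges strongly.*
3. *For all nonexpansive $T_i:C\to C$, the system $x_i=T^ix_{i+1}$, $i\geq 1$, has a solution.*
4. *For all nonexpansive $T_i:C\to C$, there are $u_k\in C$ such that $\{V_ku_k\}$ has a strongly convergent subsequence.*

*Proof.* Write $y=y_{\rm odd}+y_{\rm even}$ according to the parity of the coordinates, and put
$$
\|y\|'=\max\{\|y_{\rm odd}\|,\|y_{\rm even}\|\},\qquad C=\{y:\|y\|'\le2,\ y_k\in D_k\text{ for all }k\}.
$$
Since
$$
\|T^i\cdots T^{k+1}x-T^i\cdots T^kx\|'\le4\alpha_{k+1},
$$
statement (1) implies (2) and (3), as in [3]. Each of these implies (4).

Suppose that $\sum\alpha_i=\infty$. The mappings
$$
\Pi_ky=\iota_{k+1}y_{k+1}+\iota_kF_ky_{k+1}
$$
are nonexpansive self-mappings of $C$ for $\|\cdot\|'$. The first coordinate of $\Pi_1\cdots\Pi_ky$ is $F_1\cdots F_ky_{k+1}$.

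Divide the positive integers into consecutive finite blocks so that the product $\beta_k$ of the numbers $1-\alpha_i$ over the $k$th block is at most $2^{-k-4}$. Set $T_i=\Pi_k$ on that block. The relaxed mappings of the block leave $y_{k+1}$ unchanged, and $\Pi_k$ depends only on this coordinate. Their composition is therefore $\beta_kI+(1-\beta_k)\Pi_k$.

It follows that the $V$-mapping at the end of block $k$ is uniformly within $4\sum_j\beta_j\le1/4$ of $\Pi_1\cdots\Pi_k$. By (20), and because the ranges decrease,
$$
\lim_k\operatorname{dist}(x,V_k(C))\ge\tfrac14,\qquad\forall x\in C.
$$
Hence (4) fails. ∎

**Remark 3.4.** The families constructed here have no common fixed point, so they do not conflict with the convergence theorems of [3, 13], which assume one. The norm in Theorem 3.3, unlike that in Theorem 3.2, is not strictly convex.
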